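# More Server Layers Can Be Slower: Exact Convergence Rates of Split Federated Learning with Concatenated Activations on a Deep Linear Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Split Federated Learning with concatenated activations (CA-SFL), the server-side layers are trained centrally and only the client-side layers are averaged. Yang and Liu bound its convergence by $\mathcal O(1/\sqrt T)$ plus an inconsistency term, and infer that more server-side layers mitigate label skew. We show how far this rate can be improved on a layered model, and that the inference can be reversed. We assume full participation, exact gradients, at least two local iterations, and one constant learning rate tuned below a fixed cap. Our example is an $N$-layer linear network of width one, with arbitrarily mild label skew and equal initial weights near the optimum. With $N_s<N$ server-side layers, the optimal average squared gradient norm is $\Theta(T^{-2/3+N_s/(3N)})$ for $N_s<N/2$, $\Theta((T\ln T)^{-1/2})$ for $N_s=N/2$, and $\Theta(T^{-1/2})$ for $N_s>N/2$. In the last two cases we find the exact constants, so every layer moved to the server provably slows convergence. For general networks with a rescaling symmetry at the cut, we prove an $\Omega(1/\sqrt T)$ bound for small-step runs that start at a nonstationary point and stay in a bounded smooth region in which the clients' cut-layer gradients disagree at every stationary point.

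## 1 Introduction

Split Federated Learning (SFL) [2] divides a network between clients and a server. In its traditional form, the server keeps a copy of the upper layers for each client, and both parts are averaged after $I$ local iterations. Minibatch-SFL [3] and SCALA [1] instead keep one server-side model and update it at every local iteration on the concatenated activations of all clients. We call this scheme CA-SFL, following [1].

Since the server-side layers do not drift apart, it is natural to put as many layers there as possible. Theorem 1 of Yang and Liu [1] supports this choice. It concerns CA-SFL without logit adjustments, and its heterogeneity term is proportional to $N_c\kappa_{\max}^2/\sqrt T$. Here $N_c$ is the number of client-side layers, $T$ is the number of global iterations, and $\kappa_{\max}^2$ bounds the gradient dissimilarity of one layer. The experimental evidence is divided: shallow client-side models do better in [1], and deep ones do better in [3].

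The bound treats $\kappa_{\max}^2$ as a given constant. In a network, however, every client-side gradient is multiplied by the server-side weights. We show that averaging only one side of the cut can make these weights grow steadily. The dissimilarity is then produced by the algorithm, at a speed that increases with the depth of the server-side model.

Our contributions are listed below. They assume full participation, exact gradients, $I\ge2$, and a common constant learning rate below a fixed cap.

- For a network of any width and depth with a rescaling symmetry at the cut, a trajectory that stays in a bounded smooth region with persistent client disagreement cannot beat $1/\sqrt T$ from a nonstationary start (Theorem 1).
- On a label-skewed linear network of width one, started from equal weights near the optimum, we analyze the whole trajectory without assuming that it is bounded. The dissimilarity grows polynomially, exponentially, or explosively when the server holds less than, exactly, or more than half of the layers (Theorem 2).
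- On this network we determine the optimal rate for every cut. It deteriorates from $T^{-2/3}$ to $T^{-1/2}$ as layers move to the server (Theorem 3). After one logistic coordinate is added, a similar deterioration holds for the excess loss of the best iterate (Theorem 4).

## 2 Related Works

**Table 1.** Results on the position of the cut.

| Work | Algorithm | Dependence on the cut |
|---|---|---|
| Yang and Liu [1] | CA-SFL | Upper bound whose heterogeneity term is proportional to $N_c$ |
| Huang et al. [3] | CA-SFL | Strongly convex upper bound; experiments favor large $N_c$ |
| Dachille et al. [11] | SplitFedV1, V2 | V1 does not depend on the cut; V2 does in experiments |
| Liang et al. [12] | SplitFedV2 | Cut-dependent coefficients in stability and risk bounds |
| This paper | CA-SFL | Matching upper and lower bounds on an example, with a cut-dependent exponent |

### 2.1 Federated Learning

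On globally smooth objectives with bounded dissimilarity, FedAvg [4] with exact gradients and full participation attains the nonconvex rate $\mathcal O(T^{-2/3})$ [5]. Lower bounds for smooth convex objectives appear in [6].

The closest precedent for our mechanism is due to Lim et al. [7]. Their backward error analysis finds a term in the modified loss of FedAvg that increases gradient dissimilarity. It is a short-time approximation and does not give a growth law. Progressive sharpening in federated training is observed in [8], and the slow motion of local SGD along a manifold of minimizers is analyzed for identically distributed clients in [9].

### 2.2 Split Federated Learning

Han et al. [10] prove upper bounds for both variants of SplitFed. With matched aggregation, SplitFedV1 reproduces FedAvg for every cut [11], [12]. Liang et al. [12] study SplitFedV2, whose server visits the clients sequentially, and show that the better cut can change with the sample size. For CA-SFL, Huang et al. [3] measure a smaller gradient divergence when more layers are on the clients. Theorem 2 proves an effect in this direction.

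### 2.3 Rescaling Symmetry

Gradient flow conserves the difference between the squared norms of adjacent homogeneous layers [13], [14]. Finite steps and gradient noise break this conservation law [15], [16]. Lemma 1 carries out the corresponding calculation for one-sided averaging. The idea that shared layers learn a preconditioner for locally adapted layers underlies WarpGrad [17]. Rescaling weights without changing the network function is used in [18].

### 2.4 Summary and Motivation

The analyses above give upper bounds in which the cut enters through constants, or exact comparisons on quadratics for a different protocol. To our knowledge, none shows that the cut changes the exponent of the convergence rate, or that concatenation can be polynomially slower than SplitFedV1. Our example has both properties.

## 3 Proposed Construction

### 3.1 Preliminaries

Client $k$ has weight $a_k>0$ and loss $F_k$, with $\sum_k a_k=1$. We write $\mathbb E_k$ for the weighted average and put $F=\mathbb E_kF_k$, $F^*=\inf F>-\infty$ and $\Delta=F(\mathbf w^0)-F^*$. The model $\mathbf w=[\mathbf w_s;\mathbf w_c]$ has $N=N_s+N_c$ layers.

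A global iteration, or round, starts from $\mathbf w^t$ and performs, for $i=0,\dots,I-1$,

$$
\begin{aligned}
\mathbf w_s^{i+1}&=\mathbf w_s^{i}-\eta\,\mathbb E_k\nabla_{\mathbf w_s}F_k([\mathbf w_s^i;\mathbf w_{c,k}^i]),\\
\mathbf w_{c,k}^{i+1}&=\mathbf w_{c,k}^{i}-\eta\,\nabla_{\mathbf w_c}F_k([\mathbf w_s^i;\mathbf w_{c,k}^i]).
\end{aligned}\tag{1}
$$

It returns $\mathbf w^{t+1}=[\mathbf w_s^I;\mathbb E_k\mathbf w_{c,k}^I]$. This is the algorithm of [1, Theorem 1] with full participation and no gradient noise. We always take $I\ge2$ and $N_c\ge1$. The case $N_s=0$ is FedAvg, and hence also SplitFedV1.

### 3.2 A Label-Skewed Deep Linear Network

The network maps $x\in\mathbb R$ to $\theta x$, where $\theta=w_1w_2\cdots w_N$ and $N\ge2$. The first $N_c$ weights belong to the clients. There are two classes with client-independent input distributions, and $\ell_\pm(\theta)$ is the expected loss on class $\pm$.

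Clients differ only in their label distributions:

$$P_k(+)=\pi+\delta\xi_k,\qquad \mathbb E_k\xi_k=0,\qquad \mathbb E_k\xi_k^2=1.$$

Here $\pi\in(0,1)$, and $\delta>0$ measures the skew. With $f=\pi\ell_++(1-\pi)\ell_-$ and $\varphi=\ell_+-\ell_-$, the local losses are

$$F_k(\mathbf w)=f(\theta)+\delta\xi_k\varphi(\theta).\tag{2}$$

All $N$ weights start at the same positive value, chosen so that $0<|\theta^0-1|\le\delta^2$. We define

$$\zeta=\delta|\varphi'(1)|,\qquad \chi=I(I-1)\zeta^2,\qquad r=N_s/N_c.$$

The objective, the initial point, $\Delta$ and $\zeta$ are the same for every cut.

### 3.3 Motivation Behind the Construction

This subsection is a heuristic guide and is not used in the proofs. Let $u$ be the common server-side weight and $v$ the common client-side weight. Local iterations nearly conserve $u^2-\mathbb E_kv_k^2$. Aggregation replaces $\mathbb E_kv_k^2$ by the smaller number $(\mathbb E_kv_k)^2$, so the imbalance $Q=u^2-v^2$ increases by the variance of the client drift.

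Near $\theta=1$, client-side gradients are proportional to $u^r$. For large $Q$ this suggests

$$\mathrm dQ/\mathrm dt\approx\chi\eta^2Q^r .$$

The solutions grow polynomially for $r<1$, grow exponentially for $r=1$, and blow up for $r>1$. Faster growth forces a smaller learning rate.

## 4 Theoretical Analysis

We first give a lower bound for general networks whose trajectories stay bounded. We then analyze the network of Section 3.2 without this restriction.

### 4.1 A Lower Bound for Bounded Trajectories

**Assumption 1** (Rescaling Symmetry). There are blocks $U$ of $\mathbf w_s$ and $V$ of $\mathbf w_c$ such that every $F_k$ is invariant under $(U,V)\mapsto(cU,V/c)$ for all $c>0$.

This holds when a linear, ReLU or leaky ReLU activation joins two affine layers at the cut. Take $U$ to be the weights above the cut, and $V$ the weights and biases below it. The gradient dissimilarity at the cut is

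$$\kappa^2(\mathbf w)=\mathbb E_k\|\nabla_VF_k(\mathbf w)-\nabla_VF(\mathbf w)\|^2 .$$

For such networks, smoothness can only be assumed locally. Indeed, $\nabla_VF(cU,V/c)=c\nabla_VF(U,V)$. If $\nabla F$ were globally $\gamma$-Lipschitz, then $\nabla_VF(U,\cdot)$ would be $\gamma/c^2$-Lipschitz for every $c$. So $F$ would be affine in $V$ and, being bounded below, independent of $V$.

**Assumption 2** (Regular Region). The set $\Omega$ lies in the ball of radius $W$ about the origin. On $\Omega$, each $F_k$ is differentiable, $\nabla F_k$ is $\gamma$-Lipschitz, $\|\nabla F_k\|\le G$, and $\|\nabla F\|^2+\kappa^2\ge\kappa_0^2>0$.

For compact $\Omega$, the last condition says only that the clients' gradients in $V$ are not all equal at any stationary point in $\Omega$. A run *stays in $\Omega$ for $T$ rounds* if $\Omega$ contains all local iterates of these rounds and the segments $[\mathbf w^t,\mathbf w^{t+1}]$, $t<T$.

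**Theorem 1.** *Under Assumptions 1 and 2, let $\eta I\le\kappa_0/(8\gamma G)$, $g_0=\|\nabla F(\mathbf w^0)\|$ and $\Lambda^2=(16W^2+20\Delta/\gamma)/\kappa_0^2$. If CA-SFL stays in $\Omega$ for $T$ rounds, then $\eta I\le\Lambda/\sqrt T$ and*

$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf w^t)\|^2\ge\frac{g_0^2}{4}\min\Big\{1,\frac{g_0}{2\gamma G\Lambda\sqrt T}\Big\}.$$

*Proof.* See Appendix A.

The usual smooth analysis suggests taking $\eta\asymp T^{-1/3}$ to obtain the rate $T^{-2/3}$; see (5). Theorem 1 shows that, for large $T$, this choice drives the run out of any fixed regular region. Improving on $1/\sqrt T$ therefore requires following the trajectory as the constants of the analysis change.

### 4.2 Growth of the Gradient Dissimilarity

**Assumption 3** (Nondegenerate Loss). The functions $\ell_\pm$ are infinitely differentiable, and $f$ attains its global minimum at $\theta=1$. At this point $f''>0$, $\varphi'\ne0$, and

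$$\Big|\frac{\varphi''}{\varphi'}\Big|>1+\frac{|f'''|}{2f''}.\tag{3}$$

Condition (3) prevents an accidental cancellation of the client drift. Both standard losses provide examples.

- *Square loss.* Let $\pi=1/2$. Put class $+1$ at $x=6/5$ and class $-1$ at $x=-3/5$, with loss $\frac12(\theta x-y)^2$. At $\theta=1$ we have $f'=f'''=0$, $\varphi'=12/25$ and $\varphi''=27/25$.
- *Cross-entropy.* Let $x=1$ with probability $q$ and $x=-2$ otherwise, and let $P(+\mid x)=\sigma(x)$, the logistic function. Then $f$ is strictly convex with minimizer $1$, and
$$\varphi'(1)=-\frac{\mathbb E[x\sigma'(x)]}{\pi(1-\pi)},\qquad \varphi''(1)=\frac{\operatorname{Cov}(x^2\sigma'(x),\sigma(x))}{\pi(1-\pi)}.$$
The first quantity vanishes at exactly one $q_0\in(0,1)$. The second is nonzero there because $\sigma'(1)\ne4\sigma'(2)$. Thus every $q\ne q_0$ sufficiently close to $q_0$ satisfies (3).

**Standing conditions.** The remaining results concern the network and initialization of Section 3.2 under Assumption 3. We fix $N$, $I$, the losses, $\pi$ and $(a_k,\xi_k)$. We then fix any sufficiently small $\delta>0$, and finally a sufficiently small cap $\eta_0\in(0,1]$. We write $X\asymp Y$ if $X/Y$ lies between positive constants that do not depend on $\eta$, $t$ or $T$. Let $\kappa_t^2=\kappa^2(\mathbf w^t)$ with $V=w_{N_c}$.

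**Theorem 2.** *Under the standing conditions, the following hold for $0<\eta\le\eta_0$ and $t\ge0$.*

1. *If $N_s<N_c$, then $\kappa_t^2\asymp\min\{(1+\eta^2t)^{N_s/(N_c-N_s)},\,1/\eta\}$.*
2. *If $N_s=N_c$, then $\kappa_t^2\asymp\min\{\exp(\chi\eta^2t),\,1/\eta\}$.*
3. *If $N_s>N_c$, let*
$$t_*=\frac{N}{2(N_s-N_c)\chi\eta^2}.$$
*For each fixed $\alpha\in(0,1)$ and all sufficiently small $\eta$, we have $\kappa_t^2\asymp1$ for $t\le(1-\alpha)t_*$ and $\kappa_t^2\asymp1/\eta$ for $t\ge(1+\alpha)t_*$. The constants may depend on $\alpha$.*

*Proof.* See Appendix B.

Moving a layer to the server removes one layer's dissimilarity from the bound of [1]. By Theorem 2, it also accelerates the growth of the dissimilarity in the layers that remain.

### 4.3 Exact Convergence Rate for Every Cut

We use the criterion of [1] with the best learning rate for each cut and horizon:

$$\mathcal R_T(N_s)=\inf_{0<\eta\le\eta_0}\frac1T\sum_{t=0}^{T-1}\|\nabla F(\mathbf w^t)\|^2 .$$

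**Theorem 3.** *Under the standing conditions, as $T\to\infty$,*

$$
\mathcal R_T(N_s)=
\begin{cases}
\Theta\big(T^{-\frac23+\frac{N_s}{3N}}\big), & 0\le N_s<N/2,\\[2mm]
(1+o(1))\,\Delta\zeta\sqrt{\dfrac{6(1-1/I)}{T\ln T}}, & N_s=N/2,\\[4mm]
(1+o(1))\,\Delta\zeta\sqrt{\dfrac{2(1-1/I)(N_s-N_c)}{NT}}, & N/2<N_s<N.
\end{cases}
$$

*In particular, $\mathcal R_T(0)<\mathcal R_T(1)<\dots<\mathcal R_T(N-1)$ for all large $T$.*

*Proof.* See Appendix C.

The criterion $\mathcal R_T$ depends on the parametrization and counts the early iterates. The next result has neither feature. Since $f$ is locally strongly convex, a very small learning rate makes the last iterate on (2) accurate at every cut. We therefore add a coordinate that is slow to optimize:

$$\widetilde F_k(\mathbf w,b)=F_k(\mathbf w)+\ln(1+\exp(-b)),\qquad b^0=0.$$

The new term is the logistic loss of a separable sample shared by all clients, and $b$ may lie on either side of the cut. Define

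$$\mathcal L_T(N_s)=\inf_{0<\eta\le\eta_0}\ \min_{0\le t\le T}\big[\widetilde F(\mathbf w^t,b^t)-\inf\widetilde F\big].$$

**Theorem 4.** *Under the standing conditions, as $T\to\infty$,*

$$
\mathcal L_T(N_s)\asymp
\begin{cases}
T^{-2N_c/(3N_c+N_s)}, & N_s<N_c,\\
(T\ln T)^{-1/2}, & N_s=N_c,\\
T^{-1/2}, & N_s>N_c.
\end{cases}
$$

*Proof.* See Appendix D.

The server holds both parts of the model after aggregation, so it can remove the imbalance without extra communication.

**Proposition 1.** *Under the standing conditions, suppose that after each aggregation all weights are replaced by $\theta^{1/N}$, which leaves the network function unchanged. Then $\eta=T^{-1/3}$ gives an average squared gradient norm of $\mathcal O(T^{-2/3})$ for every cut.*

*Proof.* See Appendix D.

Three conclusions follow for this example. First, the exponent $1/2$ in [1] cannot be improved when the server holds most of the layers, even without any sampling noise. Second, every proper cut makes CA-SFL polynomially slower than SplitFedV1. Third, rebalancing the layers recovers the rate of SplitFedV1. These results do not contradict a bound proved under global smoothness, which (2) does not satisfy. They show that such a bound cannot be used to rank the cuts of a network.

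## 5 Conclusion

We determined the optimal convergence rate of CA-SFL for every cut of a label-skewed deep linear network. One-sided averaging increases the server-side weights, which amplify the client drift, which in turn increases the weights further. The strength of this feedback is set by $N_s/N_c$, and its behavior changes at the middle of the network.

**Limitations:** Theorems 2–4 use width one, small skew, and equal initial weights near the optimum. Averaging can also amplify an imbalance between two client-side layers, so we do not expect the same exponents for unequal initial weights when $N_c\ge2$, including for FedAvg. We do not treat learning rate schedules, separate learning rates, weight decay, minibatch noise, or logit adjustments. The effect takes on the order of $1/(\chi\eta^2)$ rounds to appear, so shallow cuts may still be better in shorter runs.

## Appendix A: Proof of Theorem 1

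Let $g_{U,k}^i$ and $g_{V,k}^i$ be the blocks of client $k$'s gradient at local iteration $i$. A bar denotes the average over clients. Put $d_k^i=g_{V,k}^i-\bar g_V^i$ and $Q_t=\|U^t\|^2-\|V^t\|^2$.

**Lemma 1.** *Under Assumption 1, if the losses are differentiable at the local iterates, then*

$$Q_{t+1}-Q_t=\eta^2\Big[2\sum_{0\le i<j<I}\mathbb E_k\langle d_k^i,d_k^j\rangle+\sum_{i=0}^{I-1}\big(\|\bar g_U^i\|^2-\|\bar g_V^i\|^2\big)\Big].\tag{4}$$

*Proof.* Differentiating the symmetry at $c=1$ gives $\langle U^i,g_{U,k}^i\rangle=\langle V_k^i,g_{V,k}^i\rangle$. The terms linear in $\eta$ therefore cancel, and local iteration $i$ changes $\|U^i\|^2-\mathbb E_k\|V_k^i\|^2$ by

$$\eta^2\big(\|\bar g_U^i\|^2-\|\bar g_V^i\|^2-\mathbb E_k\|d_k^i\|^2\big).$$

Aggregation adds $\mathbb E_k\|V_k^I\|^2-\|\mathbb E_kV_k^I\|^2=\eta^2\mathbb E_k\|\sum_id_k^i\|^2$. Summing proves (4). ∎

Let $\bar\eta=\eta I$ and $\beta=\sqrt2\gamma G\bar\eta$. Since $\kappa_0\le G$, we have $\gamma\bar\eta\le1$ and $\beta^2\le\kappa_0^2/32$.

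Each local iterate is within $\sqrt2G\bar\eta$ of $\mathbf w^t$, so its gradient is within $\beta$ of $\nabla F_k(\mathbf w^t)$. Hence $\mathbf w^{t+1}=\mathbf w^t-\bar\eta(\nabla F(\mathbf w^t)+\mathbf n_t)$ with $\|\mathbf n_t\|\le\beta$. Smoothness gives

$$F(\mathbf w^{t+1})\le F(\mathbf w^t)-\tfrac{\bar\eta}{2}\|\nabla F(\mathbf w^t)\|^2+\tfrac{\bar\eta}{2}\beta^2,$$

and therefore

$$\sum_{t<T}\|\nabla F(\mathbf w^t)\|^2\le\frac{2\Delta}{\bar\eta}+T\beta^2.\tag{5}$$

We also have $\mathbb E_k\|d_k^i-d_k^0\|^2\le\beta^2$, so

$$\mathbb E_k\langle d_k^i,d_k^j\rangle=\mathbb E_k\Big\|\frac{d_k^i+d_k^j}2\Big\|^2-\mathbb E_k\Big\|\frac{d_k^i-d_k^j}2\Big\|^2\ge\frac{\kappa^2(\mathbf w^t)}2-2\beta^2 .$$

Insert this and $\|\bar g_V^i\|^2\le2\|\nabla F(\mathbf w^t)\|^2+2\beta^2$ into (4). Using $I\ge2$ and then Assumption 2,

$$
\frac{Q_{t+1}-Q_t}{\bar\eta^2}\ge\frac{\kappa^2(\mathbf w^t)}4-2\beta^2-\|\nabla F(\mathbf w^t)\|^2
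\ge\frac{\kappa_0^2}4-2\beta^2-\frac54\|\nabla F(\mathbf w^t)\|^2 .
$$

Summing and applying (5),

$$2W^2\ge\bar\eta^2T\,\frac{\kappa_0^2-13\beta^2}4-\frac52\bar\eta\Delta\ge\frac{\bar\eta^2T\kappa_0^2}8-\frac{5\Delta}{2\gamma}.$$

This is $\bar\eta^2T\le\Lambda^2$.

Finally, $\|\mathbf w^t-\mathbf w^0\|\le t\bar\eta G$. Thus $\|\nabla F(\mathbf w^t)\|\ge g_0/2$ in at least $\min\{T,g_0/(2\gamma G\bar\eta)\}$ of the rounds, which proves the lower bound. ∎

## Appendix B: Proof of Theorem 2

### B.1 One round

Write $m=N_c$. By symmetry, the server-side weights always share a value $u$, and the weights of client $k$ share a value $v_k$. Define

$$z_k=u^rv_k,\qquad p_k(z)=z^{m-1}\big[f'(z^m)+\delta\xi_k\varphi'(z^m)\big],\qquad \bar p=\mathbb E_kp_k,$$

and let $\lambda=\bar p'(1)=mf''(1)$. Client $k$ has $\theta=z_k^m$. The derivative of $F_k$ is $u^rp_k(z_k)$ in each client-side weight and $z_kp_k(z_k)/u$ in each server-side weight.

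At the start of a round, all $v_k$ equal $v$ and all $z_k$ equal $z$. Set

$$e=z-1,\qquad h=\eta u^{2r},\qquad \varepsilon=\eta/u^2,\qquad Q=u^2-v^2 .$$

Thus $h$ is the effective learning rate of the clients. When $N_s=0$, we use instead the conventions $u=1$, $\varepsilon=0$ and $Q_t=\eta^2t$.

Let $\omega_iu$ be the server-side weight at local iteration $i$, and let $p_k^i=p_k(z_k^i)$. Then $\omega_0=1$, and (1) becomes

$$\omega_{i+1}=\omega_i-\frac{\varepsilon}{\omega_i}\mathbb E_k[z_k^ip_k^i],\qquad z_k^{i+1}=\big(z_k^i-h\omega_i^{2r}p_k^i\big)\Big(\frac{\omega_{i+1}}{\omega_i}\Big)^r.\tag{6}$$

A superscript $+$ denotes the value at the start of the next round, so $e^+=\mathbb E_kz_k^I-1$. Put $\psi(\mu)=2\sum_{0\le i<j<I}\mu^{i+j}$.

**Lemma 2.** *Let $\delta$ be small, $|e|\le\delta^{3/2}$, $0<\lambda h\le2$ and $0\le\varepsilon\le\min\{4h,1\}$. Then $e^+=De+J$, where*

$$D=(1-\lambda(h+r\varepsilon))^I+\mathcal O(\delta h),\qquad J=\delta^2h^2\big[A(h)+\mathcal O(\delta+\varepsilon/h)\big],\tag{7}$$

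*and $A$ is a polynomial with no zero in $[0,1/\lambda]$. Moreover,*

$$e^+-e=-I(h+r\varepsilon z^2)\bar p(z)+\mathcal O(h^2).\tag{8}$$

*If $N_s\ge1$, then also*

$$Q^+-Q=\eta h\zeta^2\big[\psi(1-\lambda h)+\mathcal O(\delta)\big],\tag{9}$$

$$Q^+-Q=\eta h\big[\chi+\mathcal O(|e|+h)\big].\tag{10}$$

*The implied constants do not depend on $e,\delta,h,\varepsilon$ or $\eta$.*

*Proof.* Treat $e,\delta,h,\varepsilon$ as independent variables in (6). At $e=\delta=0$, all $z_k^i$ and $\omega_i$ equal $1$. Hence all quantities in (6) are smooth for $(e,\delta)$ near $0$ and $(h,\varepsilon)\in[0,2/\lambda]\times[0,1]$. Write $e^+=\Phi(e,\delta,h,\varepsilon)$. Taylor expansion in $(h,\varepsilon)$ at $0$ gives (8).

Let $\mu=1-\lambda h$ and $s_i=1-\mu^i$. From now on, derivatives of $f$ and $\varphi$ are taken at $1$. Linearizing (6) in $(e,\delta)$ and using $\mathbb E_k\xi_k=0$ gives

$$z_k^i-1=(1-\lambda(h+r\varepsilon))^ie-\delta\xi_k\varphi's_i/\lambda+\mathcal O(e^2+\delta^2).\tag{11}$$

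*The coefficient $D$.* The smooth function $\partial_e\Phi-(1-\lambda(h+r\varepsilon))^I$ vanishes when $e=\delta=0$, by (11). It also vanishes when $h=\varepsilon=0$. It is therefore $\mathcal O((|e|+\delta)(h+\varepsilon))=\mathcal O(\delta h)$. Integrating in $e$ gives the formula for $D$, with $J=\Phi(0,\delta,h,\varepsilon)$.

*The term $J$.* By (11), $J$ vanishes to second order in $\delta$. It vanishes at $h=0$ because $\bar p(1)=0$. Hence $J=\delta^2h\Psi(\delta,h,\varepsilon)$ with $\Psi$ smooth. By (8), $\Psi(\delta,0,0)=0$, so $\Psi(\delta,h,0)=h\Psi_1(\delta,h)$ with $\Psi_1$ smooth. This proves (7) with $A(h)=\Psi_1(0,h)$.

To compute $A$, take $e=\varepsilon=0$ and expand

$$p_k(1+y)=\lambda y+\tfrac\tau2y^2+\delta\xi_k(\varphi'+\varphi_1y)+\mathcal O(|y|^3+\delta y^2),$$

where $\tau=3m(m-1)f''+m^2f'''$ and $\varphi_1=(m-1)\varphi'+m\varphi''$. By (6) and (11), the mean $\bar e^i=\mathbb E_kz_k^i-1$ satisfies

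$$\bar e^{i+1}=\mu\bar e^i+\delta^2h\lambda^{-2}s_iB(s_i)+\mathcal O(\delta^3),$$

where

$$B(s)=\lambda\varphi'\varphi_1-\frac{\tau\varphi'^2s}2=m^2f''\varphi'^2\Big[\frac{\varphi''}{\varphi'}+\Big(1-\frac1m\Big)\Big(1-\frac{3s}2\Big)-\frac{sf'''}{2f''}\Big].$$

Since $s_i=\lambda h(1+\mu+\dots+\mu^{i-1})$, we obtain

$$A(h)=\frac1\lambda\sum_{i=1}^{I-1}\mu^{I-1-i}(1+\mu+\dots+\mu^{i-1})B(s_i).$$

By (3), $B$ has a fixed nonzero sign on $[0,1]$. For $\mu\in[0,1]$, every summand has this sign or vanishes, and the last summand is nonzero. So $A$ has no zero in $[0,1/\lambda]$.

*The imbalance.* Lemma 1, applied to the two weights at the cut, gives $Q^+-Q=\eta(hX_1+\varepsilon X_2)$ with

$$X_1=2\sum_{i<j}(\omega_i\omega_j)^r\operatorname{Cov}_k(p_k^i,p_k^j)-\sum_i\omega_i^{2r}(\mathbb E_kp_k^i)^2,\qquad X_2=\sum_i\frac{(\mathbb E_k[z_k^ip_k^i])^2}{\omega_i^2}.$$

By (11), $p_k^i-\mathbb E_kp_k^i=\delta\xi_k\varphi'\mu^i+\mathcal O(\delta^2)$, and both $\mathbb E_kp_k^i$ and $\mathbb E_k[z_k^ip_k^i]$ are $\mathcal O(\delta^{3/2})$. Also $\omega_i=1+\mathcal O(\delta)$. This proves (9).

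At $e=h=\varepsilon=0$ we have $X_1=\chi$ and $X_2=0$. Smoothness then gives (10). ∎

### B.2 The whole trajectory

We choose the constants in the following order.

1. Since $\psi(\mu)=2\mu+\mathcal O(\mu^2)$, there are $\varrho\in(0,1/4]$, $c_A>0$ and a sign $\varsigma$ such that $\psi<0$ on $[-\varrho,0)$ and $\varsigma A\ge2c_A$ on $[0,(1+\varrho)/\lambda]$.
2. By (7), there is $C_1\ge1$ such that $|J|\le C_1\delta^2\lambda h/4$ throughout the range of Lemma 2.
3. Set $\vartheta=\min\{\varrho,\,c_A/(8C_1\lambda^2)\}$.
4. Take $\delta$ small in terms of these constants, and then take $\eta_0$ small.

Below, $c$ and $C$ denote positive constants that may depend on $\delta$, but not on $\eta$, $t$ or $T$. Let $t_\eta$ be the first $t$ with $\lambda h_t\ge1-\vartheta/2$. For $N_s=0$ we have $t_\eta=\infty$. Put $H_t=\eta(1+Q_t)^r$.

**Lemma 3.** *Lemma 2 applies in every round. For all $t$,*

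$$|e_t|\le C_1\delta^2,\qquad Q_t\ge0,\qquad h_t\asymp H_t,\qquad \lambda h_t\le1+\vartheta,\qquad |D_t|\le1-\lambda h_t/4.$$

*For $t\ge t_\eta$ we have $\lambda h_t\ge1-\vartheta$. For $t<t_\eta$,*

$$Q_{t+1}-Q_t\asymp\eta h_t\asymp\eta^2(1+Q_t)^r,\qquad Q_{t+1}-Q_t\le1.\tag{12}$$

*Proof.* Suppose $N_s\ge1$. Define $Q_\pm$ by $\lambda\eta Q_\pm^r=1\pm\vartheta/2$. Both tend to infinity as $\eta\to0$, so we may assume

$$Q_-\ge5,\qquad \lambda\eta(Q_++5)^r\le1+\vartheta,\qquad \lambda\eta(Q_--5)^r\ge1-\vartheta .$$

We show by induction that $u,v>0$, $|e|\le C_1\delta^2$ and $0\le Q\le Q_++1$. These conditions hold initially.

They imply $v^{1+r}\le z\le u^{1+r}$ with $z\in[1/2,2]$. Hence $u\ge1/2$, $v\le2$ and $Q\le u^2\le Q+4$. It follows that $\varepsilon\le4\min\{\eta,h\}$, $h\asymp H$ and $\lambda h\le1+\vartheta$. Since $C_1\delta^2\le\delta^{3/2}$, Lemma 2 applies.

We have $\lambda(h+r\varepsilon)\le3/2$, and $|1-x|\le1-x/3$ on $[0,3/2]$. So (7) gives $|D|\le1-\lambda h/4$. By the choice of $C_1$, $|e^+|\le C_1\delta^2$. The weights remain positive because $\omega_I$ and $z^+$ are close to $1$.

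By (9), $|Q^+-Q|\le1$, and the sign of the change is known in two cases.

- If $Q\ge Q_+$, then $1-\lambda h\in[-\vartheta,-\vartheta/2]$, so $Q$ decreases.
- If $\lambda h\le1-\vartheta/2$, then $\psi(1-\lambda h)\ge\vartheta$, so $Q$ increases by an amount $\asymp\eta h$. This case includes every $Q\le Q_--4$.

These facts preserve $0\le Q\le Q_++1$ and prove (12). They also preserve the inequality $Q\ge Q_--5$, which holds at $t_\eta$. Hence $\lambda h_t\ge1-\vartheta$ for $t\ge t_\eta$.

If $N_s=0$, the argument for $D$ and $e$ is unchanged, and the other claims follow from the conventions. ∎

For $r>0$, (12) shows that $t_\eta$ is finite. For $t\ge t_\eta$ we have $h_t\asymp1$ and $Q_t\asymp\eta^{-1/r}$.

**Lemma 4.** *For all $t$, $|e_t|\le C(\exp(-c\eta t)+h_t)$. There is a constant $Q_\sharp\ge2$ such that $|e_t|\ge ch_t$ whenever $Q_t\ge Q_\sharp$.*

*Proof.* In a round $t\ge t_\eta$, we have $|1-\lambda h_t|\le\vartheta$ and $\varepsilon_t\le4\eta$. So (7) gives $|D_t|\le2\vartheta$ and $|J_t|\ge c_A\delta^2/(2\lambda^2)$. By the choice of $\vartheta$,

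$$|e_{t+1}|\ge\frac{c_A\delta^2}{2\lambda^2}-2\vartheta C_1\delta^2\ge\frac{c_A\delta^2}{4\lambda^2}.$$

This proves both claims for $t>t_\eta$.

For $t\le t_\eta$, the sequence $H_t$ is nondecreasing. The upper bound follows by induction from $|e_{t+1}|\le(1-\lambda h_t/4)|e_t|+Ch_t^2$ and $h_t\asymp H_t\ge\eta$.

For the lower bound, choose $Q_\sharp$ so that $Q\ge Q_\sharp-1$ implies $\varsigma J\ge c_A\delta^2h^2$. This is possible by (7), since $\varepsilon/h=u^{-2-2r}$ when $N_s\ge1$ and $\varepsilon=0$ otherwise. Let $s$ be the first time with $Q_s\ge Q_\sharp-1$.

For $t<t_\eta$, (7) gives $D_t\ge(\vartheta/4)^I-\mathcal O(\delta)\ge0$ and $1-D_t\le Ch_t$. By (12), $H_{t+1}-H_t\le Ch_t^2$. Put $y_t=\varsigma e_t-c_2H_t$. If $c_2>0$ is small, then for $s\le t<t_\eta$,

$$y_{t+1}=D_ty_t+\varsigma J_t-c_2\big[(1-D_t)H_t+H_{t+1}-H_t\big]\ge D_ty_t .$$

Therefore $y_t\ge-C\exp(-c\eta(t-s))$ for $s\le t\le t_\eta$.

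If also $Q_t\ge Q_\sharp$, then $t-s\ge c/\eta^2$ by (12). For small $\eta$ this gives $y_t\ge-c_2\eta/2$, and hence $\varsigma e_t\ge c_2H_t/2$. ∎

### B.3 The three regimes

Since $z_t$ is close to $1$,

$$\kappa_t^2=u_t^{2r}\delta^2z_t^{2m-2}\varphi'(z_t^m)^2\asymp h_t/\eta .$$

It remains to estimate $h_t$.

*Case $r<1$.* By (12), the increments of $(1+Q_t)^{1-r}$ are $\asymp\eta^2$. Since $h_t\asymp1$ from $t_\eta$ onward,

$$
\begin{aligned}
1+Q_t&\asymp(1+\eta^2t)^{1/(1-r)}&&\text{for }t\le t_\eta,\\
h_t&\asymp\min\{1,\eta(1+\eta^2t)^{r/(1-r)}\}&&\text{for all }t.
\end{aligned}\tag{13}
$$

For $r\ge1$ we need the exact speed. Let $Y(Q)\ge1$ solve $Y-Y^{-r}=Q$, and define

$$\Gamma(Q)=\int_0^QY(q)^{-r}\,\mathrm dq=\int_1^{Y(Q)}\big(y^{-r}+ry^{-2r-1}\big)\,\mathrm dy .$$

The map $y\mapsto y-y^{-r}$ has derivative greater than $1$, and $u^2-u^{-2r}=Q+\mathcal O(|e|)$. Hence $Y$ is $1$-Lipschitz and $u^2=Y(Q)(1+\mathcal O(|e|))$. By (10), for $t<t_\eta$,

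$$\Gamma(Q_{t+1})-\Gamma(Q_t)=\eta^2\big[\chi+\mathcal O(|e_t|+h_t)\big].$$

By Lemma 4 and (12), $\sum_{s<t}(|e_s|+h_s)\le C(1+Q_t)/\eta$. Thus

$$\Gamma(Q_t)=\chi\eta^2t+\mathcal O(\eta(1+Q_t))\qquad\text{for }t\le t_\eta.\tag{14}$$

*Case $r=1$.* Here $\Gamma(Q)=\ln(1+Q)+\mathcal O(1)$ and $\eta(1+Q_t)=\mathcal O(1)$. Therefore

$$
\begin{aligned}
1+Q_t&\asymp\exp(\chi\eta^2t)&&\text{for }t\le t_\eta,\\
h_t&\asymp\min\{1,\eta\exp(\chi\eta^2t)\}&&\text{for all }t.
\end{aligned}\tag{15}
$$

*Case $r>1$.* Now $\Gamma$ has the finite limit

$$\Gamma_\infty=\frac1{r-1}+\frac12=\frac{N}{2(N_s-N_c)},$$

and $\Gamma_\infty-\Gamma(Q)=\mathcal O(Q^{1-r})$. The error in (14) is $\mathcal O(\eta^{1-1/r})$, so

$$\chi\eta^2t_\eta=\Gamma_\infty+\mathcal O(\eta^{1-1/r}).\tag{16}$$

Let $\eta$ be small in terms of $\alpha$. If $t\ge(1+\alpha)t_*$, then $t\ge t_\eta$ and $h_t\asymp1$. If $t\le(1-\alpha)t_*$, then $t<t_\eta$ and $\Gamma(Q_t)\le(1-\alpha/2)\Gamma_\infty$. In that case $Q_t$ is bounded in terms of $\alpha$, and $h_t\asymp\eta$. ∎

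## Appendix C: Proof of Theorem 3

Let $S_T=\sum_{t<T}\|\nabla F(\mathbf w^t)\|^2$. The derivatives listed in Appendix B give

$$\eta\|\nabla F\|^2=m(h+r\varepsilon z^2)\bar p(z)^2\asymp he^2.\tag{17}$$

**Lemma 5.** *For $0<\eta\le\eta_0$, the following hold.*

- *(a) If $T\le t_\eta$, then $\eta IS_T\le\Delta+C\eta(1+Q_T)^{2r+1}$.*
- *(b) Always $S_T\ge c\min\{T,1/\eta\}$. If $T\ge\eta^{-3/2}$, then $\eta IS_T\ge\Delta-C\eta$.*
- *(c) If $T\le t_\eta$ and $Q_T\ge2Q_\sharp$, then $S_T\ge cQ_T^{2r+1}$.*
- *(d) If $T\ge t_\eta$, then $S_T\ge cT$.*

*Proof.* The derivative of $f(z^m)$ in $z$ is $m\bar p(z)$. By (8) and (17),

$$F(\mathbf w^{t+1})-F(\mathbf w^t)=-\eta I\|\nabla F(\mathbf w^t)\|^2+\mathcal O(h_t^2|e_t|+h_t^4).$$

For $T\le t_\eta$, Lemma 4 and (12) bound the sum of the errors by

$$CH_T^2\sum_{t<T}(|e_t|+h_t)\le CH_T^2(1+Q_T)/\eta .$$

Hence

$$\eta IS_T=F(\mathbf w^0)-F(\mathbf w^T)+\mathcal O\big(\eta(1+Q_T)^{2r+1}\big).\tag{18}$$

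This proves (a).

Let $T_1=\lceil\eta^{-3/2}\rceil$. By (12), $T_1<t_\eta$, and $Q_t\le1$ and $h_t\asymp\eta$ for $t\le T_1$. By (8), $|e_t|\ge|e_0|/2>0$ for $t\le c/\eta$, which gives the first part of (b). Lemma 4 gives $F(\mathbf w^{T_1})-F^*=\mathcal O(\eta^2)$. The second part follows from (18) at $T_1$.

If $t<t_\eta$ and $Q_t\ge Q_\sharp$, then Lemma 4, (17) and (12) give

$$\|\nabla F(\mathbf w^t)\|^2\ge ch_t^3/\eta\ge cQ_t^{2r}(Q_{t+1}-Q_t).$$

Sum over the rounds $t<T$ with $Q_t\ge Q_T/2$. Their increments total at least $Q_T/2-1\ge Q_T/4$, which proves (c).

Since $Q_{t_\eta}^r\asymp1/\eta$, part (c) gives $S_{t_\eta}\ge c\eta^{-2}Q_{t_\eta}$. By (12), this is at least $ct_\eta$. Every round $t\ge t_\eta$ contributes at least $c/\eta$ by Lemma 4 and (17). This proves (d). ∎

Define

$$\eta_T=\begin{cases}T^{-(2r+1)/(3r+3)},&r<1,\\ \sqrt{\ln T/(6\chi T)},&r=1,\\ \sqrt{\Gamma_\infty/(\chi T)},&r>1.\end{cases}\tag{19}$$

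In all cases $\eta_T\to0$ and $1/\eta_T=\mathcal O(\sqrt T)$. Fix $\alpha\in(0,1)$ and let $T$ be large.

*Lower bound for $\eta\le(1+\alpha)\eta_T$.* If $\eta<T^{-2/3}$, then (b) gives $S_T\ge cT^{2/3}$, which is of larger order than $1/\eta_T$. Otherwise $T\ge\eta^{-3/2}$, and (b) gives

$$S_T\ge\frac{\Delta-o(1)}{(1+\alpha)\eta_TI}.$$

*Lower bound for $(1+\alpha)\eta_T<\eta\le\eta_0$.* If $T\ge t_\eta$, then $S_T\ge cT$ by (d). Suppose $T<t_\eta$.

- For $r<1$, (13) gives $Q_T\ge cT^{1/(3r+3)}$. By (c), $S_T\ge c/\eta_T$.
- For $r=1$, (15) gives $Q_T\ge cT^{(1+\alpha)^2/6}$. By (c), $S_T\ge cT^{(1+\alpha)^2/2}$, which is of larger order than $1/\eta_T$.
- For $r>1$, this case cannot occur. By (16), $T<t_\eta$ forces $\eta=\mathcal O(T^{-1/2})$, and then $\chi\eta^2T\le\Gamma_\infty+o(1)$. This contradicts $\eta>(1+\alpha)\eta_T$.

*Upper bound.* Take $\eta=(1-\alpha)\eta_T$. By Appendix B.3, $h_T\to0$, so $T<t_\eta$. Moreover, $1+Q_T$ has order $T^{1/(3r+3)}$, $T^{(1-\alpha)^2/6}$ or $1$ in the three cases. Thus $\eta(1+Q_T)^{2r+1}$ is $\mathcal O(1)$ for $r<1$ and $o(1)$ for $r\ge1$. By (a), $S_T\le C/\eta_T$ for $r<1$, and

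$$S_T\le\frac{\Delta+o(1)}{(1-\alpha)\eta_TI}\qquad\text{for }r\ge1.$$

We conclude that $\mathcal R_T\asymp1/(\eta_TT)$ for $r<1$. Letting $\alpha\to0$ gives $\mathcal R_T=(1+o(1))\Delta/(I\eta_TT)$ for $r\ge1$. The stated formulas follow from (19), the values of $\chi$ and $\Gamma_\infty$, and

$$1-\frac{2r+1}{3r+3}=\frac23-\frac{N_s}{3N}.\qquad ∎$$

## Appendix D: Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* The coordinate $b$ evolves independently of $\mathbf w$. Each local iteration adds $\eta/(1+\exp b)$ to $b\ge0$, and so increases $\exp b$ by an amount in $[\eta/2,2\eta]$. The excess loss after $T$ rounds is therefore

$$\mathcal E_T(\eta)\asymp\frac1{1+\eta T}+e_T^2 .$$

For $r\ge1$, keep $\eta_T$ from (19). For $r<1$, redefine $\eta_T=T^{-(1+r)/(3+r)}$. In each case the claimed rate has the order of $1/(\eta_TT)$.

At $\eta=\eta_T/2$, Appendix B.3 gives $h_T^2=\mathcal O(1/(\eta_TT))$. By Lemma 4, $\mathcal E_T(\eta)=\mathcal O(1/(\eta_TT))$.

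For the lower bound, let $T$ be large. If $\eta\le3\eta_T$, the first term of $\mathcal E_T$ is at least $c/(\eta_TT)$. Suppose $\eta>3\eta_T$.

- If $T\ge t_\eta$, then $|e_T|\ge c$ by Lemma 4. For $r\ge1$, this is the only possibility, by (15) and (16).
- If $r<1$ and $T<t_\eta$, then (13) gives $Q_T\ge Q_\sharp$ and $h_T\ge cT^{-1/(3+r)}$. By Lemma 4, $e_T^2\ge cT^{-2/(3+r)}=c/(\eta_TT)$.

Thus $\inf_\eta\mathcal E_T(\eta)\asymp1/(\eta_TT)$ for large $T$. This rate decreases in $T$, and $\mathcal E_t(\eta)$ is bounded away from zero for bounded $t$. Minimizing over $t\le T$ therefore does not change its order. ∎

*Proof of Proposition 1.* The rescaling preserves $z$ and sets $u=v$. Hence $h\asymp\eta$ and $\varepsilon\le4h$ in every round. As in Lemma 3, $|e_t|\le C_1\delta^2$ throughout, and (7) gives $|e_{t+1}|\le(1-c\eta)|e_t|+C\eta^2$. By (17), $S_T\le C(1/\eta+\eta^2T)$. Taking $\eta=T^{-1/3}$ gives $S_T/T=\mathcal O(T^{-2/3})$. ∎
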